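# EXACT NONPARAMETRIC ARCH REPRESENTATIONS AND THE MARKOV ORDER OF THE GARCH(1,1) MODEL

Claude

*Autonomous unpublished manuscript*

> **Abstract:** Nonparametric volatility estimators work best with few regressors, and it has been proposed to rewrite the $GARCH(1,1)$ model as a nonparametric $ARCH$ model with one lag. In this paper we ask how many lags an exact representation needs. The answer is governed by the dimension $d\in[0,1]$ of the law of the squared errors. We prove that finitely many lags suffice if and only if $d<1$. Two lags suffice for all discrete laws without an atom at zero, whereas no finite number suffices when $d=1$, even if the law is singular. For $0<d<1/2$, and for all $d$ sufficiently close to one, the minimal number is exactly $\lceil 1/(1-d)\rceil$, with one more lag possibly needed when $1/(1-d)$ is an integer. The results hold for all positive parameters with finite variance and for every error law of the given exact dimension.
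>
> ***Key words and phrases:*** GARCH, nonparametric ARCH, Markov order, fractal dimension, News Impact Curve.

## 1. Introduction

The number of regressors is the main obstacle to nonparametric volatility analysis. Härdle and Tsybakov (1997) estimate the volatility as a function of lagged returns, but such smoothers deteriorate quickly as lags are added. The $GARCH(1,1)$ model of Bollerslev (1986) has only two regressors, one of which is latent. Its nonparametric versions therefore call for iterative procedures, as in Bühlmann and McNeil (2002) and Deng, Shen and Chan (2026).

Giordano and Parrella (2016) suggest another route. Their Theorem 1 asserts that a $GARCH(1,1)$ with symmetric errors is equivalent to a nonparametric $ARCH(1)$, or $NARCH(1)$. The idea is that a free nonlinear function of one return can absorb the infinitely many lags of the linear representation. What their proof computes is $E(X_t^2\mid X_{t-1}=x)$. It does not show that the process itself obeys a one-lag equation. This raises a question: can nonlinearity really replace the infinite past, and if so, with how many lags?

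The usual view is that $GARCH$ returns become Markov only after the volatility is added to the state; see Lindner (2009) for the probabilistic theory. For errors with a positive density this is elementary. We know of no earlier result on the Markov order under other error laws. We show that the usual view fails for every error law of dimension $d<1$, and that the order is about $1/(1-d)$.

The closest results in spirit are the dimension thresholds for almost sure recovery in analog compression (Wu and Verdú, 2010; Stotz et al., 2017) and in delay embedding (Barański, Gutman and Śpiewak, 2020, 2024). Like the theorems of Marstrand (1954), they hold for *almost every* observation map. Here the map is fixed by the model, and we allow no exceptional parameters or error laws. The main new tool is a sharp bound for the overlap of two $GARCH$ paths that produce the same returns. Its proof borrows from Christ (2020) the idea of reducing a multilinear estimate to a sublevel set estimate by local Fourier analysis. We also use results of Falconer (1982) and Ren and Wang (2023).

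Section 2 defines the number of lags and says when it is finite. Section 3 gives its exact value, and Section 4 concludes. Assumptions and proofs are in the Appendix.

## 2. A nonparametric setup with finitely many lags

Consider the stationary $GARCH(1,1)$ process
$$X_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\alpha_0+\alpha_1X_{t-1}^2+\beta\sigma_{t-1}^2,\qquad t\in\mathbb Z. \tag{1}$$
We call it a $NARCH(p)$ if, for some Borel function $\sigma(\cdot)$,
$$X_t=\sigma(X_{t-1},\ldots,X_{t-p})\,\varepsilon_t\quad\text{almost surely.}$$
Let $p^*$ be the least such $p\ge1$, with $p^*=\infty$ if there is none. By Lemma 1 in the Appendix, $p^*$ is also the Markov order of $\{X_t\}$. Nothing is gained, therefore, by allowing different errors or by asking only for equality in law.

Let $\nu$ be the law of $\log\varepsilon_t^2$. It has *exact dimension* $d$ if
$$\lim_{r\to0}\frac{\log\nu([u-r,u+r])}{\log r}=d\qquad\text{for $\nu$-almost every }u. \tag{2}$$
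Discrete laws have $d=0$. Laws with a density have $d=1$, as do some singular laws. Cantor measures give every value in between.

**Theorem 1.** *Under assumptions (a) and (b), $p^*<\infty$ if and only if $d<1$. More precisely:*

- *(i) if $d=0$, then $p^*\le2$;*
- *(ii) if $0<d<1/2$, then $p^*=2$;*
- *(iii) if $1/2\le d<1$, then $p^*\le 1+16/(1-d)$;*
- *(iv) if $d=1$, then $p^*=\infty$.*

**Remark 1.** Assumption (a2) excludes an atom at zero, and this is necessary. With such an atom, a run of $p$ zero returns has positive probability and carries no information on the preceding volatility, so $p^*=\infty$.

Giordano and Parrella (2016) assume an error density. By (iv), their equivalence cannot then hold at the level of processes when $\beta>0$, however many lags are added. By (i), in contrast, a $GARCH(1,1)$ driven by the empirical law of standardized nonzero residuals, as in the residual bootstrap, is exactly a $NARCH(2)$. The function $\sigma(\cdot)$ may be very irregular, so we make no claim about rates of estimation.

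### 2.1. An exact News Impact Curve

For every parameter value there are symmetric errors, with $\varepsilon_t^2$ not constant, for which the one-lag representation is literally true. Choose $0<a<1<b$ with $\alpha_1(a+b)<1-\beta$. Let $\varepsilon_t$ be symmetric, with $\varepsilon_t^2\in\{a,b\}$ and $E\varepsilon_t^2=1$.

Then $\sigma_t^2\in[v_a,v_b]$, where $v_e=\alpha_0/(1-\beta-\alpha_1e)$. The condition on $a+b$ is equivalent to $av_b<bv_a$. So $X_{t-1}^2$ reveals $\varepsilon_{t-1}^2$, and
$$\sigma^2(x)=\begin{cases}\alpha_0+(\alpha_1+\beta/a)x^2,& x^2\le av_b,\\ \alpha_0+(\alpha_1+\beta/b)x^2,& x^2> av_b.\end{cases}$$
This is an $ARCH(1)$ whose coefficient depends on $x$, as Giordano and Parrella envisaged. Its News Impact Curve describes the dynamics completely. By the proof of Theorem 1, a one-lag representation is possible only when $d=0$.

## 3. The exact number of lags

Given $p$ consecutive returns, the only unknown is the initial variance. As it varies, the implied vector $(\varepsilon_0^{-2},\ldots,\varepsilon_{p-1}^{-2})$ moves along a line in $\mathbb R^p$. The true vector lies in a product set of dimension $pd$. A dimension count suggests that the line meets this set only once if $p(1-d)>1$, and many times if $p(1-d)<1$.

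This count is not a proof. The lines form a $p$-parameter family inside the $(2p-2)$-dimensional space of all lines, so for $p\ge3$ the slicing theorems for typical lines say nothing about them. An error law could conceivably be arranged to resonate with the recursion. The next result excludes this for $d$ close to one.

**Theorem 2.** *Suppose that assumptions (a) and (b) hold with $d\ge 1-10^{-4}$. Then, for every $p\ge1$:*

- *if $p(1-d)>1$, the process is a $NARCH(p)$;*
- *if $p(1-d)<1$, it is not a Markov chain of order $p$.*

Combining the two theorems gives the following formula.

**Corollary 1.** *Suppose that (a) and (b) hold, with $0<d<1/2$ or $1-10^{-4}\le d<1$. If $1/(1-d)$ is not an integer, then*
$$p^*=\left\lceil\frac1{1-d}\right\rceil . \tag{3}$$
*If $1/(1-d)$ is an integer, then $p^*$ is that integer or the next.*

In particular, every integer above $10^4$ occurs as a Markov order, whatever the values of $\alpha_0,\alpha_1,\beta$.

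**Remark 2.** The constant $10^{-4}$ has not been optimized. We expect (3) to hold in the remaining range of $d$ as well, but we have not proved it. There we have only $2\le p^*\le1+16/(1-d)$. We also do not decide between the two values in the integer case.

## 4. Conclusions

For error laws of exact dimension $d$, we have shown that:

- a $GARCH(1,1)$ is a nonparametric $ARCH$ of finite order precisely when $d<1$;
- one lag can suffice only when $d=0$, and two lags always suffice when $d<1/2$;
- as $d\to1$, the minimal order is within one unit of $1/(1-d)$, regardless of the persistence $\alpha_1+\beta$.

## Appendix A. Assumptions and Proofs

**Assumptions (a)**

- (a1) $\alpha_0,\alpha_1,\beta>0$ and $\alpha_1+\beta<1$.
- (a2) The errors are i.i.d., with $E\varepsilon_t=0$, $E\varepsilon_t^2=1$ and $P(\varepsilon_t=0)=0$.
- (a3) $\{X_t\}$ is the strictly stationary, nonanticipative solution of (1).

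**Assumption (b).** The law $\nu$ has exact dimension $d$.

Symmetry of the errors is not required. Throughout, $\kappa=1-d$ and $\eta>0$ is an arbitrarily small exponent. Constants $C$ may change from line to line. We write $|B|$ for Lebesgue measure, $B(r)$ for the closed $r$-neighbourhood of $B$, and $\dim$ for Hausdorff dimension.

*Paths.* Put $V_t=\sigma_t^2$ and $U_t=\log\varepsilon_t^2$. Note that $V_0$ is independent of $(\varepsilon_t)_{t\ge0}$. For deterministic $v>0$ and $u=(u_0,\ldots,u_{n-1})$, and also for $(v,u)=(V_0,U)$, we write
$$V_0=v,\qquad A_t=\beta+\alpha_1e^{u_t},\qquad V_{t+1}=\alpha_0+A_tV_t,\qquad y_t=u_t+\log V_t .$$
Thus $y_t$ is the logarithm of the squared return. For fixed $v$, the map $u\mapsto y$ is a triangular bijection with Jacobian one. The same $y$ is produced from the initial value $v+\delta>0$ by the *primed path*
$$V_t'=V_t+\beta^t\delta,\qquad u_t'=u_t-\log(V_t'/V_t),\qquad A_t'=\beta+\alpha_1e^{u_t'}=\frac{V_{t+1}'-\alpha_0}{V_t'}. \tag{4}$$
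The map $(v,u)\mapsto(v+\delta,u')$ preserves Lebesgue measure. Primes never denote derivatives.

We call $(\delta,\Delta)$ *$K$-regular* if $\Delta\le1$ is a power of $2$ and
$$\Delta/K\le|\delta|\le K\Delta,\qquad \big|\beta^t|\delta|-\alpha_0\big|\ge1/K\quad\text{for all }t\ge0 .$$

*Uniform sets.* A compact set $F$ with $\nu(F)>0$ is *uniform* if (2) holds uniformly on $F$. By Egorov's theorem there are increasing uniform sets $F_k$ whose union $F_\infty$ has $\nu$-measure one. For a uniform set,
$$C^{-1}r^{d+\eta}\le\nu([u-r,u+r])\le Cr^{d-\eta}\qquad(u\in F,\ r\le1). \tag{5}$$
Counting $r$-separated points shows that $F$ has upper box dimension at most $d$, and that for intervals $I$,
$$|F(r)\cap I|\le Cr^{\kappa-\eta}|I|^{d-\eta}\qquad(r\le|I|\le1). \tag{6}$$

*Profiles.* Let $\varphi(u)=(3-|u|)_+/9$ and $\varphi_r=r^{-1}\varphi(\cdot/r)$. Given a uniform set $F$, a *profile of scale $r$* is a function $f=m*\varphi_r$. Here $r\le1$ is a power of $2$, and $m$ is a measure on $F(r)$ with $0\le m\le\nu$. For $d>0$, (5) gives
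$$\int f\le1,\quad \|f\|_\infty\le Cr^{-\kappa-\eta},\quad \mathrm{Lip}(f)\le Cr^{-1-\kappa-\eta},\quad \int_If\le C|I|^{d-\eta}. \tag{7}$$
For a compact interval $J\subset(0,\infty)$ and profiles $f_t,g_t$, define the overlap
$$\Lambda_n(\delta)=\int_{J\cap(J-\delta)}\int_{\mathbb R^n}\prod_{t<n}f_t(u_t)\,g_t(u_t')\,du\,dv .$$
Proposition 1 in Section B.3 shows that, for $\kappa\le10^{-4}$,
$$\Lambda_n(\delta)\le C\Delta^{-n\kappa-\eta}, \tag{8}$$
uniformly over $K$-regular pairs and over profiles of scales at most $\Delta$.

**Proof of Theorem 1.** We use Lemmas 1, 2 and 4 of Section B.1.

*Two lags suffice if $d<1/2$.* If $\varepsilon_t^2$ is constant, so is $V_t$. Otherwise put $e_t=e^{U_t}$ and $e_t'=e^{U_t'}$. Suppose that $(U_0',U_1')\in F_\infty^2$ for some $\delta\ne0$. The identities $e_tV_t=e_t'V_t'$ for $t=0,1$ give
$$\alpha_0(e_1-e_1')=V_0\left[e_1'e_0(\alpha_1+\beta/e_0')-e_1(\alpha_1e_0+\beta)\right].$$
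The left side is nonzero because $V_1'\ne V_1$. So, given $(e_0,e_1)$, the value $V_0$ lies in a locally Lipschitz image of a subset of $F_\infty^2$. This image has dimension at most $2d<1$. By independence and Lemma 4 (part (ii) if $d=0$), the event has probability zero. Lemma 1 gives $p^*\le2$.

*One lag does not suffice if $d>0$.* Suppose that $V_0$ is a function of $X_0$. On the event $\varepsilon_0>0$, we then have $U_0=\psi(\log V_0+U_0)$ for a Borel function $\psi$. Now $\log V_0$ has a density by Lemma 4, and $\nu$ has no atoms. Hence uncountably many of the disjoint sets $\psi^{-1}(u)$ have positive Lebesgue measure, which is impossible. This completes (i) and (ii).

*Part (iii).* Let $n=\lfloor1/\kappa\rfloor+1$ and $p=16(n-1)+1$. By Lemma 4, $V_0$ has a density, and so does $V_t$ given $V_{t-15}$. Let $G_K$ be the event that, for $t=0,16,\ldots,16(n-1)$, both $V_t$ and the relevant density at $V_t$ are at most $K$.

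For these $t$ and $1/K\le|\delta|\le K$, the derivative
$$\left|\frac{\partial U_t'}{\partial V_t}\right|=\frac{\beta^t|\delta|}{V_tV_t'}$$
is bounded below on $G_K$. Condition on $U_t$ and, if $t>0$, on the errors up to time $t-16$. The probability that the restrictions at time $t$ hold and $U_t'\in F(r)$ is then at most $C|F(r)|\le Cr^{\kappa-\eta}$. The $n$ requirements together have probability $O(r^{n(\kappa-\eta)})=o(r)$. Lemma 2 gives $p^*\le p\le1+16/\kappa$.

Part (iv) is the case $d=1$ of Theorem 2. $\Box$

**Proof of Theorem 2.** *Suppose that $p\kappa>1$.* Fix a uniform set $F$. Let $G_K$ be the event that $V_0$ and its density at $V_0$ are at most $K$, and let $J=[\min(\alpha_0,1/K),2K]$.

For dyadic $r$, put $f=\nu|_F*\varphi_r$. Moving each $u_t$ by at most $3r$ moves each $u_t'$ by at most $Cr$. Choose a dyadic $s$ with $(C+1)r\le s\le2(C+1)r$, and put $g=\nu|_{F(s)}*\varphi_s$. By (5), $g\ge C^{-1}s^{-\kappa+\eta}$ on $F(s)$.

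The probability in Lemma 2 is therefore at most $Cr^{p(\kappa-\eta)}\Lambda_p(\delta)$, where $f_t=f$ and $g_t=g$. By (8) with $\Delta=1$, this is $o(r)$ for small $\eta$. Hence $p^*\le p$.

*Suppose that $p\kappa<1$.* Choose a uniform set $F$ such that the measure $m=P(U_0\in\cdot\cap F,\ \varepsilon_0>0)$ is nonzero. Let $Q_v$ be the image of $m^{\otimes p}$ under $u\mapsto y$ with initial value $v$, and put $Q_S=\int_SQ_v\,dv$. Define $Q_v^r$ and $Q_S^r$ in the same way from $f=m*\varphi_r$. Identifying measures with their densities,
$$\int Q_v^r\,Q_{v+\delta}^r\,dy=\int\prod_{t<p}f(u_t)f(u_t')\,du .$$
For small $|\delta|$ we have $\Lambda_p(\delta)\le C|\delta|^{-p\kappa-\eta}$, uniformly in dyadic $r$. This follows from (8) if $r\le|\delta|$, and from (7) if $r>|\delta|$.

Partition a compact interval $J$ into intervals $I$ of small length $\lambda$. Then
$$\sum_I\|Q_I^r\|_2^2\le\int_{|\delta|\le\lambda}\Lambda_p(\delta)\,d\delta\le C\lambda^{1-p\kappa-\eta}.$$
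As $r\to0$, $Q_I^r$ converges weakly to $Q_I$. So the $Q_I$ have $L^2$ densities satisfying the same bound.

Assume that $p^*\le p$. By Lemmas 1 and 4, for a suitable $J$ there are a Borel function $\psi$ and a set $S\subset J$ with $|S|>0$ such that $\psi=v$ holds $Q_v$-almost everywhere for each $v\in S$. The measures $Q_{S\cap I}$ are then carried by the disjoint sets $\psi^{-1}(I)$. Hence
$$\|Q_S\|_2^2=\sum_I\|Q_{S\cap I}\|_2^2\le C\lambda^{1-p\kappa-\eta}\longrightarrow0\qquad(\lambda\to0).$$
But $Q_S$ has mass $|S|\,m(F)^p>0$, a contradiction. $\Box$

## Appendix B. Supplementary results

### B.1. Preliminary results

**Lemma 1.** *The following are equivalent: $p^*\le p$; the process is Markov of order $p$; $V_0$ is almost surely a function of $X_0,\ldots,X_{p-1}$. They hold if, almost surely, no $\delta\neq0$ with $V_0+\delta>0$ gives $(U_0',\ldots,U_{p-1}')\in F_\infty^p$.*

***Proof:*** A $NARCH(p)$ is Markov of order $p$. Conversely, iterating (1) shows that $V_t$ is a function of the past returns, so $V_t=E(X_t^2\mid X_{t-1},X_{t-2},\ldots)$. Under the Markov property this depends on $p$ lags only. The third condition is equivalent to the first because $V_p-\beta^pV_0$ is a function of $X_0,\ldots,X_{p-1}$.

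For the last claim, fix $c>0$. The set of $y$ produced by some $(v,u)\in(0,c]\times F_\infty^p$ is $\sigma$-compact. Almost surely, the observed $y$ lies in this set exactly when $V_0\le c$. $\Box$

**Lemma 2.** *Let $0<d<1$, and let $D_K=\{\delta:(\delta,1)\text{ is $K$-regular}\}$. Let $G_K$ be increasing events with $P(G_K)\to1$. Suppose that, for every uniform $F$ and every $K$,*
$$\sup_{\delta\in D_K}P\big(G_K,\ V_0+\delta\ge1/K,\ U_t\in F\text{ and }U_t'\in F(r)\text{ for all }t<p\big)=o(r).$$
*Then $p^*\le p$.*

***Proof:*** On $\{V_0+\delta\ge1/K\}$ each $U_t'$ is Lipschitz in $\delta$, with a nonrandom constant. Take a union bound over an $r$-net of $D_K$ and let $r\to0$. Almost surely on $G_K\cap\{U\in F^p\}$, no $\delta\in D_K$ with $V_0+\delta\ge2/K$ gives $U'\in F^p$.

The sets $D_K$ cover all but countably many $\delta$. For each fixed $\delta\ne0$ we have $P(V_0+\delta>0,\ U_0'\in F)=0$, because $V_0$ has a density (Lemma 4) and $|F|=0$. Let $K\to\infty$ and $F\uparrow F_\infty$, and apply Lemma 1. $\Box$

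The next lemma is a form of the projection estimate of Falconer (1982).

**Lemma 3.** *Let $M$ and $m$ be measures on bounded subsets of $\mathbb R^2$ and $\mathbb R$. Suppose that they give mass at most $Cr^\gamma$ and $Cr^s$, respectively, to balls of radius $r$, where $0<s<1$ and $\gamma+s>2$. Then the image of $M\otimes m$ under $(z,w)\mapsto z_1+wz_2$ has an $L^2$ density. Its norm is bounded in terms of $C,\gamma,s$ and bounds for the supports.*

***Proof:*** Let $\psi\in C_c^\infty$ equal one on the support of $M$. Then $|\widehat M|^2\le C|\widehat M|^2*|\widehat\psi|$. Also,
$$\iint|\widehat\psi(\theta(1,w)-\xi)|\,d\theta\,dm(w)\le C\int\frac{dm(w)}{(1+|\xi_2-w\xi_1|)^{2}}\le C|\xi|^{-s}.$$
By Plancherel and Cauchy–Schwarz, the squared norm is at most
$$C\iint|\widehat M(\theta(1,w))|^2\,d\theta\,dm(w)\le C\int|\widehat M(\xi)|^2|\xi|^{-s}d\xi=C\iint\frac{dM(z)\,dM(\tilde z)}{|z-\tilde z|^{2-s}} .$$
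The last integral is bounded because $2-s<\gamma$. $\Box$

Let $P^k(v,\cdot)$ be the law of $V_k$ given $V_0=v$.

**Lemma 4.** *(i) If $d>0$, there is a $k$ such that $P^k(v,\cdot)$ has a density for every $v>0$, and hence so does $V_0$. If $d\ge1/2$, one can take $k=15$.*

*(ii) If $\varepsilon_t^2$ is not constant, the law of $V_0$ vanishes on Borel sets of dimension zero.*

***Proof:*** (i) Call a measure *$s$-diffuse* if it vanishes on Borel sets of dimension less than $s$. For each $\gamma<s$, such a measure is a countable sum of boundedly supported measures giving mass $O(r^\gamma)$ to balls of radius $r$. We use two known theorems.

- Marstrand's slicing inequality (Falconer, 2003, Chapter 7). If the vertical sections of a planar set have dimension at least $s$ over a base of dimension at least $s$, then the set has dimension at least $2s$.
- Ren and Wang (2023, Theorem 1.1). If a planar set meets every line of a family of dimension at least $\gamma\in(0,2]$ in dimension at least $d\in(0,1]$, then it has dimension at least $\min\{d+\gamma,(3d+\gamma)/2,d+1\}$.

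The law of $A_t$ is $d$-diffuse. It is carried by a countable union $\Theta$ of sets of upper box dimension at most $d$.

Suppose that $P^k(v,\cdot)$ is $s$-diffuse for all $v$, where $d\le s\le1$. This holds for $k=1$ and $s=d$. Write $V_{2k+1}=b+\Pi V_{k+1}$, where $(b,\Pi)$ depends only on the last $k$ errors. Then
$$V_{2k+1}=Z_1+A_kZ_2,\qquad Z=(b+\Pi\alpha_0,\ \Pi V_k),$$
and $Z$ is independent of $A_k$. The law of $Z_1$ is $P^k(\alpha_0,\cdot)$, and the law of $Z_2$ given $(b,\Pi)$ is $s$-diffuse. By the slicing inequality, the law of $Z$ is $2s$-diffuse.

Suppose that $P^{2k+1}(v,B)>0$. The points $z$ with $P(z_1+A_kz_2\in B)>0$ then form a set of dimension at least $2s$. For each of them, the line $\{(a,z_1+az_2)\}$ meets $\Theta\times B$ in dimension at least $d$. Since $\dim(\Theta\times B)\le d+\dim B$, the theorem of Ren and Wang gives $\dim B\ge\min\{1,s+d/2\}$.

So $s=1$ is reached after finitely many steps, and at $k=7$ if $d\ge1/2$. At the next step the law of $Z$ is $2$-diffuse, and Lemma 3 gives a density.

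(ii) We condition on unordered blocks, a device used for self-similar measures by Galicer et al. (2016). We have $V_0=\alpha_0\sum_{k\ge0}\Pi_k$, with $\Pi_k=A_{-1}\cdots A_{-k}$. Given the unordered pairs $\{A_{-2k-1},A_{-2k-2}\}$, this is a constant plus $\sum_k\pm H_k$. The signs are independent and fair, and
$$H_k=\tfrac12\alpha_0\Pi_{2k}|A_{-2k-1}-A_{-2k-2}|,\qquad EH_k\le C(\alpha_1+\beta)^{2k}.$$

Call $k\in j\mathbb N$ *good* if $H_k>c\,\Pi_{2k}$ and $\sum_{i\ge1}H_{k+ij}<H_k/2$. For small $c$ and large $j$, these events form a stationary ergodic sequence of positive probability. So the good indices have positive density.

Condition also on the signs at all indices that are not good. Two sign sequences that first differ at a good $k$ give values more than $c\beta^{2k}$ apart. An interval of length $c\beta^{2n}$ therefore has conditional mass exponentially small in $n$. So almost every conditional law vanishes on sets of dimension zero. $\Box$

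### B.2. Cancellation along two paths

Fix $\ell\ge2$ and a $K$-regular pair $(\delta,\Delta)$. We now describe a path by its errors and its final value $V=V_\ell$. Varying $V$ with $u'$ held fixed, (4) gives
$$\frac{\partial u_t}{\partial V}=\delta c_t,\qquad c_t=-\frac{\beta^t}{V_tV_t'\,A_t'\cdots A_{\ell-1}'}. \tag{9}$$

Take two paths $u,\tilde u$ with the same final value. Write $\mathbf u=(u,\tilde u)$ and $\mathbf c=(c,\tilde c)$, with coordinates indexed by $0\le i<2\ell$. Let $\Omega$ be the set of $(V,\mathbf u)$ with $\mathbf u\in[-L,L]^{2\ell}$ for which both initial values lie in $J\cap(J-\delta)$. On $\Omega$, all of $V_t,V_t',A_t,A_t'$ lie in a compact subset of $(0,\infty)$, and $\mathbf c$ and its derivatives are bounded. Constants in this section do not depend on $\delta$ or $\Delta$.

**Lemma 5.** *Let $\pi_i$ be measures on $[-L,L]\times\mathbb R$ with $\pi_i(I\times\mathbb R)\le|I|^{1/2}$ for all intervals $I$. For $\zeta>0$, the set*
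$$\{(V,\mathbf u)\in\Omega,\ \ |\xi_{\ell-2}|\ge1,\ \ |\mathbf c\cdot\xi|\le\zeta\}$$
*has measure at most $C\zeta^{1/6}$ under $dV\prod_i\pi_i(du_i,d\xi_i)$.*

***Proof:*** We use one elementary fact. If $R$ is a rational function of bounded degree, then $\{|R|\le e,\ |\partial R|>\Gamma e\}$ is a bounded number of intervals of length at most $2/\Gamma$. So we may differentiate an inequality at the cost of a factor $\Gamma\ge1$, after discarding a set of measure $C\Gamma^{-1/2}$. This applies to each variable $V_t$ with $(\mathbf u,\xi)$ fixed. It also applies to $A_t$, with $V_t$ and the other pairs $(u_i,\xi_i)$ fixed, *provided that the expression does not contain $\xi_t$*.

Put $q_t(x)=x(x+\beta^t\delta)$ and $\bar q_t(x)=q_t(x-\alpha_0)$. Let $T_\ell=-\sum_{i\ge\ell}\mathbf c_i\xi_i$ be the contribution of the second path. For $t<\ell$ define
$$T_t=\frac{\beta^t\xi_t}{q_t(V_t)}+A_t'T_{t+1},\qquad S_t=\sum_{s<t}\frac{\beta^s\xi_s}{q_s(V_s)A_s'\cdots A_{t-1}'} .$$
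Regard both as functions of $V_t$. They are rational of bounded degree. The parameters of $T_t$ are the $(u_i,\xi_i)$ with $i\ge t$, and those of $S_t$ have $i<t$. By (9),
$$S_t+T_t=-A_t'\cdots A_{\ell-1}'\ \mathbf c\cdot\xi=O(\zeta).$$
Since $q_t(V_t)A_t'=\bar q_{t+1}(V_{t+1})/A_t$, we also have the identity
$$(q_tT_t)(x)=\beta^t\xi_t+A_t^{-1}(\bar q_{t+1}T_{t+1})(\alpha_0+A_tx). \tag{10}$$

Differentiating $q_t(S_t+T_t)$ in $V_t$ gives
$$\partial(q_tS_t)(V_t)+\partial(\bar q_{t+1}T_{t+1})(\alpha_0+A_tV_t)=O(\Gamma\zeta).$$
The variable $\xi_t$ has disappeared, so we may differentiate in $A_t$. This gives $\partial^2(\bar q_{t+1}T_{t+1})(V_{t+1})=O(\Gamma^2\zeta)$. One more differentiation, in $V_{t+1}$, bounds the third derivative by $O(\Gamma^3\zeta)$. By (10), the same bounds hold for $q_tT_t$ at $V_t$. Thus, for $1\le t\le\ell-1$,
$$\partial^j(q_tT_t)(V_t)=O(\Gamma^3\zeta),\qquad\partial^j(\bar q_tT_t)(V_t)=O(\Gamma^3\zeta),\qquad j=2,3. \tag{11}$$

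These are four linear forms in $(T_t,\partial T_t,\partial^2T_t,\partial^3T_t)$, and we claim that they are independent. Suppose that all four vanish. Then $q_tT_t$ and $\bar q_tT_t$ agree with affine functions $l_1,l_2$ up to $O((x-V_t)^4)$. So the polynomial $\bar q_tl_1-q_tl_2$, of degree at most three, is identically zero. The quadratics $q_t$ and $\bar q_t$ are coprime, because $\alpha_0\ne0$ and $\beta^t|\delta|\ne\alpha_0$. Hence $l_1=0$. Since $q_t(V_t)\ne0$, the four unknowns vanish.

This argument includes $\delta=0$, so by compactness the inverse matrix is uniformly bounded. Now (11) gives $T_t=O(\Gamma^3\zeta)$ for $1\le t\le\ell-1$. The same holds for $t=0$, since $S_0=0$. The definition of $T_{\ell-2}$ then gives $|\xi_{\ell-2}|\le C\Gamma^3\zeta$.

We may assume that $\zeta$ is small. Taking $\Gamma$ to be a small multiple of $\zeta^{-1/3}$ contradicts $|\xi_{\ell-2}|\ge1$. So only the discarded sets remain, and their measure is $O(\zeta^{1/6})$. $\Box$

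**Lemma 6.** *Let $N\ge1$, and let $\chi$ be Lipschitz with compact support in $(0,\infty)$. For $t<\ell$, suppose that:*

- *$B_t\subset[-L,L]$ is a union of closed intervals of length at least $\Delta$, and $|B_t\cap I|\le b_t|I|^{1/2}$ for all intervals $I$;*
- *the real functions $f_t,g_t$ vanish outside $B_t$, are bounded by $1$, and have Lipschitz constants at most $N^{3/2}/\Delta$.*

*Suppose also that $f_{\ell-2}$ or $g_{\ell-2}$ has a primitive bounded by $\Delta/N$. Let $\Phi$ be the density of the image of*
$$\chi(v)\chi(v+\delta)\prod_{t<\ell}f_t(u_t)g_t(u_t')\,du\,dv$$
*under $(v,u)\mapsto V_\ell$. Then $\|\Phi\|_2\le CN^{-1/300}\prod_{t<\ell}b_t$.*

***Proof:*** Exchanging the primed and unprimed paths changes the sign of $\delta$ and translates $\Phi$. So we may assume that $f_{\ell-2}$ has the small primitive. Since $|\Phi|\le C\prod_t|B_t|$ and $\Phi$ has bounded support, we may also assume that $N$ is large.

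Put $\rho=N^{-4/5}$ and $\mathbf b=\prod_tb_t^2$. Take $J$ and $L$ large enough that all points used below lie in $\Omega$. Repeat $f_t,g_t,B_t,b_t$ for the second path, and write $\mathbf f(\mathbf u)=\prod_if_i(u_i)$ and $\mathbf g(\mathbf u')=\prod_ig_i(u_i')$. A neighbourhood $B_i(C\Delta)$ is covered by boundedly many translates of $B_i$, so it satisfies the hypothesis on $B_i$ with $Cb_i$ in place of $b_i$.

*Step 1: averaging.* We have
$$\|\Phi\|_2^2=\iint h(V,\mathbf u')\,\mathbf g(\mathbf u')\,\mathbf f(\mathbf u)\,dV\,d\mathbf u' .$$
Here $h$ is the product, over the two paths, of $\chi(V_0)\chi(V_0')/\prod_tA_t'$. It is bounded and Lipschitz in $V$.

Replace $V$ by $V+\rho z$ and average over $z\in[0,1]$. By (9), $\mathbf u$ moves by $\rho\delta z\,\mathbf c+O(\Delta\rho^2)$. Up to a total error $O(\mathbf b(\rho+N^{3/2}\rho^2))=O(\mathbf bN^{-1/10})$, we may therefore replace $\mathbf f(\mathbf u)$ by
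$$\mathcal A(V,\mathbf u)=\int_0^1\mathbf f\big(\mathbf u+\rho\delta z\,\mathbf c(V,\mathbf u)\big)\,dz .$$
The change of variables $\mathbf u'\mapsto\mathbf u$ has Jacobian bounded above and below, and $|u_i-u_i'|\le C\Delta$. By Cauchy–Schwarz,
$$\|\Phi\|_2^2\le C\mathbf b^{1/2}\Big(\int|\mathcal A|^2\,dV\,d\mathbf u\Big)^{1/2}+C\mathbf bN^{-1/10}. \tag{12}$$
The integral is over the support of $h\mathbf g$, on which $u_i\in B_i(C\Delta)$.

*Step 2: local Fourier analysis.* Partition $\mathbb R^{2\ell}$ into cubes $Q=\prod_iQ_i$ of side $\rho\Delta$. Let $Q_i^*=Q_i(C\rho\Delta)$ contain all the shifted points. Define a measure $W_{i,u}$ on $\mathbb R$, for $u\in Q_i$, by
$$W_{i,u}(d\xi)=\frac1{2\pi}\left|\int(f_i1_{Q_i^*})(\rho\Delta x)\,e^{-\mathrm{i}\xi x}dx\right|^2d\xi .$$
Its mass is at most $C$. For $i=\ell-2$, integration by parts bounds the inner integral by $C(1+|\xi|)/(\rho N)$. With $R=N^{1/10}$, this gives
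$$W_{\ell-2,u}([-R,R])\le CR^3N^{-2/5}=CN^{-1/10}. \tag{13}$$

Freezing $\mathbf c$ at any point of $Q$ changes $\mathcal A$ by $O(N^{-1/10})$. Once $\mathbf c$ is frozen, $\mathcal A$ agrees on $Q$ with a convolution of $\prod_if_i1_{Q_i^*}$. The multiplier is bounded by $C\min(1,|\mathbf c\cdot\xi|^{-1})$ in the rescaled frequency $\xi$. Apply Plancherel, average over the freezing point in $Q$, and sum over the cubes. We obtain
$$\int|\mathcal A|^2\le C\int_\Omega\int\min(1,|\mathbf c\cdot\xi|^{-2})\prod_i1_{B_i(C\Delta)}(u_i)\,W_{i,u_i}(d\xi_i)\,d\mathbf u\,dV+C\mathbf bN^{-1/5}.$$

*Step 3: splitting the frequencies.*

- The region $|\xi_{\ell-2}|\le R$ contributes $O(\mathbf bN^{-1/10})$, by (13).
- The region $|\mathbf c\cdot\xi|\ge N^{1/100}$ contributes $O(\mathbf bN^{-1/50})$.
- On the rest, apply Lemma 5 to $\xi/R$ with $\zeta=N^{-9/100}$, after dividing the $i$-th measure by $Cb_i$. The contribution is $O(\mathbf bN^{-3/200})$.

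Now (12) gives $\|\Phi\|_2^2\le C\mathbf bN^{-3/400}$, and $3/800>1/300$. $\Box$

### B.3. The bound for the overlap

**Proposition 1.** *Let $\kappa\le10^{-4}$ and let $F$ be a uniform set. For all $n,J,K,\eta$ there is a constant $C$ such that*
$$\Lambda_n(\delta)\le C\Delta^{-n\kappa-\eta}$$
*for every $K$-regular pair $(\delta,\Delta)$ and all profiles $f_t,g_t$ of scales at most $\Delta$.*

***Proof:*** We use induction on $n$. The case $n=0$ is trivial. Bound the indicator of $J\cap(J-\delta)$ by $\chi(v)\chi(v+\delta)$, with $\chi\ge1_J$ as in Lemma 6.

*Step 1: decomposition.* Write a profile $m*\varphi_r$ as a sum of pieces of *levels* $M=1,2,4,\ldots,\Delta/r$. The piece of level $1$ is $m*\varphi_\Delta$, and the piece of level $M\ge2$ is $m*(\varphi_{\Delta/M}-\varphi_{2\Delta/M})$.

Every piece is supported in $F(4\Delta)$. Since $|\varphi_s-\varphi_{2s}|\le\varphi_{2s}$, its absolute value is bounded by a profile of scale at most $\Delta$. After division by $C(M/\Delta)^{\kappa+\eta}$, a piece is bounded by $1$ and has Lipschitz constant at most $M/\Delta$. If $M\ge2$, it then also has a primitive bounded by $\Delta/M$.

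Expand the integral and consider one term. From now on $f_t,g_t$ denote its pieces. Let $N_t$ be the larger of their two levels. Choose $\tau$ to maximize $(2/3)^t\log N_t$, and put $N=N_\tau$. Then
$$N_t\le N^{(3/2)^{t-\tau}}\qquad\text{for all }t. \tag{14}$$
So at most $C(1+\log N)^{2n}$ terms have a given $N$. If $N=1$, all levels equal $1$, and (7) gives the required bound.

Suppose that $N\ge2$, and put $\ell=\tau+2$. We write $\lessapprox$ for an inequality that holds up to a factor $C_\eta(N/\Delta)^\eta$, for every $\eta>0$.

*Step 2: the first $\ell$ times.* If $\ell=n+1$, append one more time, with $f_n=\varphi$ and with $g_n$ a fixed cutoff equal to one on the range of $u_n'$. This does not change the term, and it affects only the constants.

Apply Lemma 6 to the normalized pieces, with $B_t=F(4\Delta)$ for $t<n$. We may take $b_t=C\Delta^{\kappa-\eta}$. For $|I|\ge\Delta$ this follows from (6), and for $|I|<\Delta$ from $|I|\le\Delta^{1/2}|I|^{1/2}$. The Lipschitz condition follows from (14). Since $\sum_{t\le\tau+1}(3/2)^{t-\tau}\le9/2$, the density $\Phi$ built from the unnormalized pieces satisfies
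$$\|\Phi\|_2\lessapprox N^{-1/300}\prod_{t<\min(\ell,n)}\Delta^{\kappa}(N_t/\Delta)^{2\kappa}\le N^{9\kappa-1/300}\,\Delta^{-\kappa\min(\ell,n)}. \tag{15}$$

*Step 3: the remaining times.* The term equals $\int\Phi\Psi$. Here $\Psi(V)$ is the integral of $\prod_{\ell\le t<n}f_t(u_t)g_t(u_t')$ over the remaining errors, starting from $V_\ell=V$. We claim that
$$\Big|\int\Phi\Psi\Big|\lessapprox\|\Phi\|_2\,N^{11\kappa}\,\Delta^{-\kappa(n-\ell)_+}. \tag{16}$$
At the times $\ell,\ell+1,\ell+2$, use the bound $\|g_t\|_\infty\lessapprox(N_t/\Delta)^\kappa$. By (14), the product of these $N_t$ is at most $N^{11}$. This proves (16) when $n\le\ell+3$.

Otherwise, replace the pieces at times $t\ge\ell+3$ by profiles that dominate them. Call the resulting integral $\Psi^+(V^+)$, where $V^+=V_{\ell+3}$. We may restrict it to those $V^+\ge\alpha_0(1+\beta)$ for which $V^+$ and $V^++\beta^{\ell+3}\delta$ lie in a fixed compact subinterval of $(0,\infty)$. The pair $(\beta^{\ell+3}\delta,\Delta)$ is $K\beta^{-n}$-regular, so the induction hypothesis gives
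$$\|\Psi^+\|_1\lessapprox\Delta^{-\kappa(n-\ell-3)} .$$

Solving the three intermediate steps backwards gives $V=z_1+wz_2$, where
$$z=\Big(-\frac{\alpha_0}{A_\ell},\ \frac1{A_\ell A_{\ell+1}}\Big),\qquad w=\frac{V^+-\alpha_0}{A_{\ell+2}}-\alpha_0 .$$
The maps $(u_\ell,u_{\ell+1})\mapsto z$ and $u_{\ell+2}\mapsto w$ are uniformly bi-Lipschitz. By (7), Lemma 3 applies with $\gamma=3/2$ and $s=3/4$. So, for fixed $V^+$, the image of $\prod_{t=\ell}^{\ell+2}|f_t(u_t)|\,du_t$ under $V$ has bounded $L^2$ norm. Change variables from $V$ to $V^+$, at the cost of a factor $\beta^{-3}$, and apply Cauchy–Schwarz:
$$\int|\Phi(V)|\,\Psi^+(V^+)\prod_{t=\ell}^{\ell+2}|f_t(u_t)|\,du_t\,dV\le C\|\Phi\|_2\|\Psi^+\|_1 .$$
This proves (16).

*Step 4: summation.* By (15) and (16), the absolute value of the term is
$$\lessapprox\Delta^{-n\kappa}N^{20\kappa-1/300}\le\Delta^{-n\kappa}N^{-1/750}.$$
For small $\eta$, the series $\sum_N(1+\log N)^{2n}N^{\eta-1/750}$ over dyadic $N$ converges. This completes the induction. $\Box$
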